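# A SHORT CONVERGENCE PROOF FOR THE GRADIENT SAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a locally Lipschitz function on $\mathbf{R}^n$ whose gradient is available on a set of full measure. Suppose that the gradient sampling algorithm of Burke, Lewis, and Overton is started in a compact level set of $f$, with a fixed sampling radius $\epsilon$ and at least $n+1$ samples per iteration. We give a short proof that, with probability 1, either the algorithm stops with its stationarity measure equal to zero, or that measure tends to zero and every cluster point of the iterates is Clarke $\epsilon$-stationary. This contains the main theorem of those authors, which gives the conclusion along a subsequence and assumes a continuous gradient. The proof uses Fubini's theorem, Carathéodory's theorem, and the symmetry of independent samples.

## 1. Introduction.

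Goldstein [Gol77] observed that a Lipschitz function can be decreased by moving against the shortest vector in the convex hull of its nearby subgradients, provided that this vector is nonzero. The gradient sampling (GS) algorithm of Burke, Lewis, and Overton [BLO05] makes the idea practical by using only the gradients at a few random points. Their main result [BLO05, Theorem 3.4] treats a fixed sampling radius $\epsilon$ and a locally Lipschitz function that has a compact level set and is continuously differentiable on an open dense set $D$. It says that, almost surely, the algorithm either stops at a Clarke $\epsilon$-stationary point or approaches $\epsilon$-stationarity along a subsequence. The set $D$ must also have full measure. This hypothesis is used tacitly in [BLO05], was made explicit in [BCL+20], and cannot be omitted (see section 3).

The simplest earlier proof that we know is Kiwiel's [Kiw07], which also dispenses with compact level sets for a slightly revised algorithm. Like the original, it compares the sampled direction with the ideal direction at a reference point. First, a stability lemma shows that nearly shortest vectors of a convex set behave like the shortest one. Continuity of the gradient then supplies an open set of samples that produce such vectors at all iterates near the reference point. Lebourg's mean value theorem bounds the resulting step lengths from below. Finally, a case distinction at a limit of the iterates gives a contradiction. Since that limit is random, a covering argument is also needed; Boskos, Cortés, and Martínez [BCM25] write it out in their extension to subsmooth functions. Related constructions are used for directionally Lipschitz functions [BL21] and for noisy gradients [BCZ26]. For a variant with inexact subproblem solutions, Curtis and Li [CL20] obtain $\epsilon$-stationarity of every cluster point.

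We compare the sample with a larger sample instead. If the sampled vector is not short and fails the Armijo test at a suitable fixed step length, then a definite fraction of the sampling ball consists of points whose gradients would shorten it. The chance that it survives many additional samples is therefore exponentially small. But by Carathéodory's theorem and symmetry, the overall chance of survival is at least inverse polynomial. So failure cannot be too likely, and the usual summation of decreases in $f$ finishes the proof.

This argument has no reference point, and hence no stability lemma, no open set of samples, and no covering. It does not use continuity of the gradient, and it applies to the whole sequence of iterates.

Both ingredients have precedents. The counting argument is the sample compression argument of Littlestone and Warmuth [LW86, FW95], which Calafiore and Campi [CC06] used for random convex programs. There it shows that a large sample is very likely to be good. We use it to show that a small sample is good with probability bounded away from zero. Integrating the gradient along a segment on which descent has failed is the basis of the methods of Zhang et al. [ZLJ+20] and Davis et al. [DDL+22]. Perturbing the segment so that Fubini's theorem applies appears in [BLO02, DDL+22]. What we believe to be new is the combination of these ideas in the analysis of the GS algorithm.

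Section 2 recalls the algorithm. Section 3 proves two lemmas and the theorem, and then derives two corollaries. Section 4 contains closing comments.

## 2. The gradient sampling algorithm.

The following hypotheses are in force throughout.

- The function $f:\mathbf{R}^n\to\mathbf{R}$ is locally Lipschitz.
- It is differentiable at each point of a Borel set $D$ whose complement has measure zero.
- The level set $\mathcal{L}=\{x \mid f(x)\le f(\tilde x)\}$ is compact for some given $\tilde x$.

Write $\mathbb{B}$ for the closed Euclidean unit ball. In the notation of [BLO05], put

$$G_\epsilon(x)=\operatorname{cl}\operatorname{conv}\nabla f\big((x+\epsilon\mathbb{B})\cap D\big),\qquad \rho_\epsilon(x)=\operatorname{dist}\big(0\mid G_\epsilon(x)\big).$$

The Clarke subdifferential (see [Cla83, Theorem 2.5.1] and [BCL+20, Appendix A]) and the Clarke $\epsilon$-subdifferential are

$$\bar\partial f(x)=\bigcap_{\delta>0}G_\delta(x),\qquad \bar\partial_\epsilon f(x)=\operatorname{cl}\operatorname{conv}\bar\partial f(x+\epsilon\mathbb{B}). \tag{1}$$

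The point $x$ is *Clarke stationary* if the first set contains $0$, and *Clarke $\epsilon$-stationary* if the second does.

Here is the algorithm with a fixed radius, which is the case $\nu_0=0$, $\mu=1$ of [BLO05].

**The GS algorithm.**

**Step 0.** Choose $x^0\in\mathcal{L}\cap D$, $\beta,\gamma\in(0,1)$, $\epsilon>0$, and an integer $m\ge n+1$. Put $k=0$.

**Step 1.** Draw $x^{k1},\dots,x^{km}$ independently and uniformly from $x^k+\epsilon\mathbb{B}$. Stop if any of them lies outside $D$.

**Step 2.** Let $g^k$ be the shortest vector in $\operatorname{conv}\{\nabla f(x^k),\nabla f(x^{k1}),\dots,\nabla f(x^{km})\}$. Stop if $g^k=0$. Otherwise put $d^k=-g^k/\|g^k\|$.

**Step 3.** Let $t_k$ be the largest number in $\{1,\gamma,\gamma^2,\dots\}$ for which $f(x^k+t_kd^k)<f(x^k)-\beta t_k\|g^k\|$.

**Step 4.** Put $x^{k+1}=\hat x^k+t_kd^k$, where $\hat x^k\in x^k+\epsilon\mathbb{B}$ is chosen so that $x^{k+1}\in D$ and

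$$f(x^{k+1})<f(x^k)-\beta t_k\|g^k\|, \tag{2}$$

taking $\hat x^k=x^k$ when possible. Increase $k$ by one and return to Step 1.

As usual, the choices in Step 4 are measurable, and the distribution in Step 1 is conditional on the entire past.

The shortest vector $g$ of a nonempty compact convex set $C$ is unique and satisfies

$$\langle v,g\rangle\ge\|g\|^2\quad\text{for all } v\in C. \tag{3}$$

Thus $\langle\nabla f(x^k),d^k\rangle\le-\|g^k\|$, and so $t_k$ exists. Step 4 is possible because $f$ is continuous and $D$ is dense. All iterates lie in $\mathcal{L}\cap D$, and $g^k\in G_\epsilon(x^k)$ gives

$$\rho_\epsilon(x^k)\le\|g^k\|. \tag{4}$$

The probabilities below are well defined because $\nabla f$ is Borel on $D$ and the shortest vector in the convex hull of a finite list depends continuously on the list.

## 3. Convergence analysis.

Let $\kappa>0$ be a Lipschitz constant for $f$ on the compact set $\mathcal{L}+2\epsilon\mathbb{B}$, so that $\|\nabla f\|\le\kappa$ on $(\mathcal{L}+\epsilon\mathbb{B})\cap D$. Fix one step length $t\in\{1,\gamma,\gamma^2,\dots\}$ with $t\le\epsilon/2$. We say that a vector $g\ne0$ *passes at* $x$ if

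$$f\big(x-tg/\|g\|\big)<f(x)-\beta t\|g\|.$$

The first lemma shows that if $g$ does not pass, then many nearby gradients violate (3).

**LEMMA 3.1.** *For each $\eta\in(0,\kappa]$ there is $c\in(0,1)$ with the following property. If $x\in\mathcal{L}$, $\eta\le\|g\|\le\kappa$, and $g$ does not pass at $x$, then the set*

$$W(x,g)=\{y\in(x+\epsilon\mathbb{B})\cap D \mid \langle\nabla f(y),g\rangle<\|g\|^2\}$$

*has volume at least $c\operatorname{vol}(\epsilon\mathbb{B})$.*

*Proof.* Put $W=W(x,g)$, $d=-g/\|g\|$, and $r=(1-\beta)t\eta/(4\kappa)$. Since $r<t\le\epsilon/2$, the segment $[z,z+td]$ lies in $x+\epsilon\mathbb{B}$ for each $z\in x+r\mathbb{B}$. Since $g$ does not pass at $x$, the Lipschitz bound gives

$$f(z+td)-f(z)+t\|g\|\ \ge\ (1-\beta)t\|g\|-2\kappa r\ \ge\ 2\kappa r .$$

By Fubini's theorem, for almost every such $z$ we have $z+sd\in D$ for almost every $s$. For these $z$, the left-hand side equals

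$$\int_0^t\big(\langle\nabla f(z+sd),d\rangle+\|g\|\big)\,ds .$$

The integrand is at most $2\kappa$, and it is positive only when $z+sd\in W$. Hence $r\le\int_0^t\mathbf{1}_W(z+sd)\,ds$. Integrating over $z\in x+r\mathbb{B}$ yields $r\operatorname{vol}(r\mathbb{B})\le t\operatorname{vol}(W)$. As $t\le\epsilon$, we may take $c=(r/\epsilon)^{n+1}$. $\square$

The second lemma is the comparison with a larger sample. The extra points occur only in the proof.

**LEMMA 3.2.** *For each $\eta\in(0,\kappa]$ there is $p>0$ with the following property. Let $x\in\mathcal{L}\cap D$, let $y^1,\dots,y^m$ be independent and uniform on $x+\epsilon\mathbb{B}$, and let $g$ be the shortest vector in $\operatorname{conv}\{\nabla f(x),\nabla f(y^1),\dots,\nabla f(y^m)\}$. Then the event*

$$A=\{\,\|g\|<\eta\ \text{ or }\ g\text{ passes at }x\,\}$$

*has probability at least $p$.*

*Proof.* Extend the sample to $N>m$ independent uniform points $y^1,\dots,y^N$. Almost surely they all lie in $D$. For $I\subset\{1,\dots,N\}$, let $g_I$ be the shortest vector in

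$$C_I=\operatorname{conv}\big(\{\nabla f(x)\}\cup\{\nabla f(y^i)\mid i\in I\}\big).$$

Thus $g=g_{\{1,\dots,m\}}$. Put $h=g_{\{1,\dots,N\}}$.

Since $m\ge n+1$, Carathéodory's theorem places $h$ in $C_I$ for some $I$ with $|I|=m$, and then $g_I=h$. By symmetry, the $\binom Nm$ events $\{g_I=h\}$ with $|I|=m$ are equally likely. Therefore

$$\operatorname{prob}\{g=h\}\ge\binom Nm^{-1}.$$

If $g=h$, then by (3) none of $y^{m+1},\dots,y^N$ lies in $W(x,g)$. Given any $y^1,\dots,y^m$ for which $A$ fails, Lemma 3.1 bounds the conditional probability of this by $(1-c)^{N-m}$. Therefore

$$\operatorname{prob}\{g=h\}\le\operatorname{prob}(A)+(1-c)^{N-m}.$$

So we may take $p=\binom Nm^{-1}-(1-c)^{N-m}$. This does not depend on $x$, and it is positive for large $N$ because $\binom Nm\le N^m$. $\square$

We can now prove [BLO05, Theorem 3.4], with the whole sequence in place of its subsequence $J$.

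**THEOREM 3.3** (convergence for fixed sampling radius). *Let $f$ be locally Lipschitz and differentiable on the full-measure Borel set $D$, and let $\mathcal{L}$ be compact. With probability 1, either the GS algorithm stops at an iteration $k_0$ with $\rho_\epsilon(x^{k_0})=0$, or it generates an infinite sequence such that $\rho_\epsilon(x^k)\to0$ and every cluster point $\bar x$ of $\{x^k\}$ satisfies $0\in\bar\partial_\epsilon f(\bar x)$.*

*Proof.* A stop in Step 1 has probability zero, and a stop in Step 2 gives $\rho_\epsilon(x^{k_0})=0$ by (4).

Fix $\eta\in(0,\kappa]$. Call iteration $k$ *productive* if $\|g^k\|\ge\eta$ and $g^k$ passes at $x^k$. In that case $t_k\ge t$, so $f$ decreases by at least $\beta t\eta$, by (2). No iteration increases $f$, so the number of productive iterations is at most

$$M=\frac{f(x^0)-\min_{\mathcal{L}}f}{\beta t\eta}.$$

Let $q_k$ be the conditional probability, given the past, that iteration $k$ is productive, with $q_k=0$ if the algorithm has already stopped. Then $\mathbf{E}\sum_k q_k\le M$, and so $q_k\to0$ almost surely. But (4) and Lemma 3.2 show that $q_k\ge p$ whenever $\rho_\epsilon(x^k)\ge\eta$. Almost surely, then, $\rho_\epsilon(x^k)\ge\eta$ for only finitely many $k$. Taking $\eta=\kappa/j$ for $j=1,2,\dots$ shows that, almost surely, $\rho_\epsilon(x^k)\to0$ if the run is infinite.

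Suppose now that $\rho_\epsilon(x^k)\to0$ and that $\bar x$ is a cluster point. By Carathéodory's theorem there are convex combinations

$$\sum_{i=0}^n\lambda_{ki}\nabla f(y^{ki})\to0,\qquad y^{ki}\in(x^k+\epsilon\mathbb{B})\cap D .$$

Pass to a subsequence along which $x^k\to\bar x$ and the bounded sequences $\lambda_{ki}$, $y^{ki}$, and $\nabla f(y^{ki})$ converge, say to $\lambda_i$, $y^i$, and $w^i$. Then $y^i\in\bar x+\epsilon\mathbb{B}$, and $w^i\in\bar\partial f(y^i)$ by (1). Hence $0=\sum_i\lambda_iw^i\in\bar\partial_\epsilon f(\bar x)$. $\square$

*Remark.* If $D$ is only assumed open and dense, as printed in [BLO05], the conclusion can fail. Let $K\subset[1,3]$ be a Cantor set of positive measure, and take

$$f(x)=x^2+\int_0^x\mathbf{1}_K(s)\,ds,\qquad D=\mathbf{R}\setminus K,\qquad x^0=\tilde x=4,\qquad \epsilon=3 .$$

With positive probability the algorithm stops at once in Step 1, although $\rho_\epsilon(x^0)=2$.

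A stop in Step 1 is the only thing that can go wrong. To see this for an arbitrary open dense $D$, apply Lemma 3.2 with the set of all points of differentiability in place of $D$. That set is Borel and has full measure by Rademacher's theorem. If $\rho_\epsilon(x^k)\ge\eta$, then with conditional probability at least $p$ iteration $k$ either is productive or stops in Step 1. There are at most $M+1$ such iterations. The proof above thus shows that, almost surely, either the algorithm stops in Step 1 or the conclusion of Theorem 3.3 holds.

Lemma 3.2 also controls the computed vectors $g^k$. The last assertion of the next result corresponds to the conclusion of [BCL+20, Theorem 3.2], which is credited there to Kiwiel.

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.3, fix $\eta\in(0,\kappa]$, let $p$ and $M$ be as above, and put $T=\inf\{k\mid\|g^k\|<\eta\}$. Then $\mathbf{E}(T+1)\le(M+1)/p$. Consequently, with probability 1, either the algorithm stops with $g^k=0$ or $\liminf_k\|g^k\|=0$.*

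*Proof.* The event $A$ of Lemma 3.2 occurs in at most $M+1$ of the iterations $k\le T$, since each occurrence before $T$ is productive. The event $\{T\ge k\}$ is determined before iteration $k$ draws its sample, and on this event iteration $k$ is almost surely reached. Taking expectations gives

$$p\sum_{k\ge0}\operatorname{prob}\{T\ge k\}\le M+1,$$

which is the stated bound. Taking $\eta=\kappa/j$ shows that $\inf_k\|g^k\|=0$ almost surely. In an infinite run no $g^k$ vanishes, so the lower limit is zero. $\square$

The algorithm of [BLO05] can also reduce its radius. That version starts with a radius $\epsilon_0>0$, a tolerance $\nu_0>0$, and factors $\mu,\theta\in(0,1)$. If $\|g^k\|\le\nu_k$ in Step 2, it sets $x^{k+1}=x^k$, $\epsilon_{k+1}=\mu\epsilon_k$, and $\nu_{k+1}=\theta\nu_k$, and begins the next iteration. Otherwise it proceeds as before, with the radius and tolerance unchanged. The following result contains [BLO05, Theorem 3.8]; compare also [Kiw07].

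**COROLLARY 3.5.** *Let $f$, $D$, and $\mathcal{L}$ be as in Theorem 3.3. With probability 1, the version just described reduces its radius at an infinite set $J$ of iterations, and every cluster point of $\{x^k\}_{k\in J}$ is Clarke stationary.*

*Proof.* From the start, and after each reduction, the method agrees with a fixed-radius run from a point of $\mathcal{L}\cap D$ until $\|g^k\|\le\nu_k$. By Corollary 3.4, applied conditionally on the past, this almost surely happens. Hence $J$ is almost surely infinite, and then $\epsilon_k\to0$ and $g^k\to0$ along $J$.

Suppose that $x^k\to\bar x$ along a subsequence of $J$, and let $\delta>0$. Far enough along this subsequence, $g^k\in G_{\epsilon_k}(x^k)\subset G_\delta(\bar x)$. Thus $0\in G_\delta(\bar x)$ for every $\delta>0$, and (1) gives $0\in\bar\partial f(\bar x)$. $\square$

The argument leaves two questions unanswered.

1. How does the best constant $p$ in Lemma 3.2 depend on $n$, $m$, and $\eta$?
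2. Lemma 3.1 relies on a bound for the gradient. Is there a substitute that covers the non-Lipschitz examples of [BLO05, section 4]?

## 4. Concluding remarks.

For a locally Lipschitz function with a compact level set, the convergence of gradient sampling rests on one estimate: at every iterate, with probability bounded away from zero, the sample yields either a short vector or a definite decrease in $f$. The requirement $m\ge n+1$ enters only once, to ensure that the shortest vector of a large sample is determined by $m$ of its points.

The constant $p$ that we obtain is explicit but deteriorates rapidly with the dimension, so Corollary 3.4 does not explain the practical efficiency of the method. Dimension-free bounds are known for the different algorithms of [ZLJ+20, DDL+22].

## REFERENCES

[BCL+20] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, in Numerical Nonsmooth Optimization, Springer, Cham, 2020, pp. 201–225. Numbering refers to arXiv:1804.11003.

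[BCM25] D. Boskos, J. Cortés, and S. Martínez, *Gradient sampling algorithm for subsmooth functions*, arXiv:2503.16638, 2025.

[BCZ26] A. S. Berahas, F. E. Curtis, and L. Zebiane, *Gradient sampling for noisy nonsmooth nonconvex optimization*, arXiv:2604.00278, 2026.

[BL21] J. V. Burke and Q. Lin, *Convergence of the gradient sampling algorithm on directionally Lipschitz functions*, Set-Valued Var. Anal., 29 (2021), pp. 949–966.

[BLO02] J. V. Burke, A. S. Lewis, and M. L. Overton, *Approximating subdifferentials by random sampling of gradients*, Math. Oper. Res., 27 (2002), pp. 567–584.

[BLO05] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[CC06] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006), pp. 742–753.

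[CL20] F. E. Curtis and M. Li, *Gradient sampling methods with inexact subproblem solutions and gradient aggregation*, arXiv:2005.07822, 2020.

[Cla83] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[DDL+22] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, in Advances in Neural Information Processing Systems 35, 2022; arXiv:2112.06969.

[FW95] S. Floyd and M. Warmuth, *Sample compression, learnability, and the Vapnik–Chervonenkis dimension*, Machine Learning, 21 (1995), pp. 269–304.

[Gol77] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977), pp. 14–22.

[Kiw07] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

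[LW86] N. Littlestone and M. Warmuth, *Relating data compression and learnability*, manuscript, University of California, Santa Cruz, 1986.

[ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proceedings of the 37th International Conference on Machine Learning, 2020.
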